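# 3PC in One Round: A Simpler Convergence Proof for Three Point Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\mathcal O(1/T)$ convergence theorem for three point compressors (3PC) of Richtárik et al. (2022), with the same assumptions, stepsizes and constants. The known proof follows a Lyapunov function along the whole run. Ours examines only the randomly chosen round whose iterate is returned. In that round, smoothness bounds the inner product of the true and compressed gradients, and the compressor bounds their distance. Adding the two bounds gives the theorem. Changing the distribution of the round gives the linear rate under the Polyak–Łojasiewicz condition, in a slightly stronger form. A quadratic example shows that the constants in the nonconvex bound are exact on the range of stepsizes covered by the proof.

## 1 Introduction

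When a large model is trained on many machines, sending gradients can cost more than computing them. Many remedies exist, and it is useful to have one convergence proof that covers them and is short enough to remember.

### 1.1 The distributed problem

A server and $n$ workers minimize

$$f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

where the possibly nonconvex loss $f_i$ is known only to worker $i$.

### 1.2 Gradient steps from compressed messages

The server holds an estimate $g_i^t$ of each local gradient $\nabla f_i(x^t)$ and takes the step

$$x^{t+1}=x^t-\gamma g^t,\qquad g^t:=\frac1n\sum_{i=1}^n g_i^t. \tag{1}$$

Richtárik et al. (2022) identified one inequality on the update of these estimates under which (1) converges at the rate of gradient descent. Their main result (Theorem 5.5 there) covers the error feedback method EF21 (Richtárik et al., 2021), a version of lazy aggregation (Chen et al., 2018), and several further methods. This paper is about its proof.

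## 2 Motivation and Background

Two lines of analysis are relevant.

### 2.1 Proofs by a Lyapunov function

The original proof starts from the *inexact descent lemma* of Li et al. (2021) for an $L_-$-smooth function:

$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac{L_-}2\Big)\|x^{t+1}-x^t\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2 .$$

It adds a suitable multiple of a recursion for the compression error and regroups the result into a Lyapunov function. A stepsize lemma shows that the leftover term has the right sign. The inequality is then summed, and the sum is read as an expectation at the random output. A second Lyapunov function handles the Polyak–Łojasiewicz (PŁ) case.

The shortest versions of this argument known to us are those of Li (2021) and Lodhi (2026). They treat the PAGE method and carry over to 3PC with one use of Jensen's inequality. Both retain the inexact descent lemma and the Lyapunov function.

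### 2.2 Proofs by summation and by random indices

The closest precedent for our argument is the analysis of SARAH by Nguyen et al. (2017). They use the identity

$$2\langle v,g\rangle+\|g-v\|^2=\|v\|^2+\|g\|^2 \tag{2}$$

to obtain a summed descent lemma, and bound the accumulated error separately. Their estimator starts exact and its error bound does not contract, so their theorem does not cover 3PC. Marumo and Takeda (2026) also sum the errors separately, in an analysis of PAGE.

The random output goes back to Ghadimi and Lan (2013). Comparing a sequence at a random index and at the next index is a device we take from Lei et al. (2017), who use it with a geometric epoch length. Exponential weights are a standard route to linear rates; see Stich and Karimireddy (2019).

For strongly convex problems, tight analyses of EF21 are due to Berg Thomsen et al. (2025, 2026).

## 3 Summary of Contributions

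• **A proof in one round.** Let $v$ and $g$ be the true and compressed gradients in the output round. We bound the two terms on the left of (2) independently. The first bound does not involve the compressor, and the second does not involve the values of $f$. Each supplies one term of the rate. No Lyapunov function, inexact descent lemma or stepsize lemma is set up. The proof consists of three displayed formulas (Appendix A.1).

• **The same proof for the linear rate.** The PŁ theorem follows from the same two bounds when the round is drawn with geometric weights. We also correct a misprint in the original statement of that theorem.

• **Exactness.** We give an instance on which both bounds are equalities. It identifies the exact range of stepsizes for which the nonconvex guarantee is valid.

## 4 Three Point Compressors

**Definition 4.1** (Richtárik et al., 2022). Let $0<A\le1$ and $B\ge0$. A possibly random map $(h,y,x)\mapsto\mathcal C_{h,y}(x)\in\mathbb R^d$ is a *three point compressor* with constants $A,B$ if

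$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2\qquad\text{for all }h,y,x\in\mathbb R^d. \tag{3}$$

### 4.1 The 3PC method

The method starts from a point $x^0$ and arbitrary, possibly random, vectors $g_i^0$. It alternates (1) with

$$g_i^{t+1}=\mathcal C_{g_i^t,\,\nabla f_i(x^t)}\big(\nabla f_i(x^{t+1})\big).$$

Each round uses fresh randomness, so (3) holds conditionally on the past. The workers need not be independent of each other. The mean squared compression error is

$$G^t:=\frac1n\sum_{i=1}^n\|g_i^t-\nabla f_i(x^t)\|^2 .$$

### 4.2 The output round

After $T$ rounds the method returns $\hat x^T:=x^\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

## 5 Theory

### 5.1 Assumptions

The assumptions are those of Richtárik et al. (2022).

**Assumption 5.1.** Each $f_i$ is differentiable, and $f\ge f^{\inf}$ for some $f^{\inf}\in\mathbb R$.

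**Assumption 5.2.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L_-\|x-y\|$.

**Assumption 5.3.** For all $x,y$, we have $\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2$.

We write $\Delta^t:=f(x^t)-f^{\inf}\ge0$. Assumption 5.2 is used only through its textbook consequence

$$f(x+z)-f(x)-\langle\nabla f(x),z\rangle=\int_0^1\langle\nabla f(x+sz)-\nabla f(x),z\rangle\,ds\le\frac{L_-}2\|z\|^2. \tag{4}$$

### 5.2 Convergence for general nonconvex functions

**Theorem 5.4** (Richtárik et al., 2022, Theorem 5.5). Under Assumptions 5.1–5.3, let $0<\gamma\le1/M_1$ with $M_1:=L_-+L_+\sqrt{B/A}$. More generally, let $\gamma>0$ satisfy

$$\gamma L_-+\frac{\gamma^2L_+^2B}{A}\le1. \tag{5}$$

Then for every $T\ge1$,

$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta^0}{\gamma T}+\frac{\mathbb E[G^0]}{AT}. \tag{6}$$

To see that $\gamma\le1/M_1$ implies (5), put $\rho=\gamma L_+\sqrt{B/A}$. Then $\gamma L_-+\rho\le1$, so $\rho\le1$ and $\rho^2\le\rho$. Condition (5) is also what the original proof uses.

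**Corollary 5.5.** With $\gamma=1/M_1$, we have $\mathbb E\|\nabla f(\hat x^T)\|^2\le\varepsilon^2$ as soon as $T\ge\big(2M_1\Delta^0+\mathbb E[G^0]/A\big)/\varepsilon^2$.

### 5.3 Convergence under the PŁ condition

**Assumption 5.6.** The function $f$ has minimum value $f^*$, and there is $\mu>0$ with $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

Under this assumption we take $f^{\inf}=f^*$.

**Theorem 5.7.** Under Assumptions 5.1–5.3 and 5.6, let $0<\gamma<A/\mu$ satisfy

$$\gamma L_-+\frac{\gamma^2L_+^2B}{A-\gamma\mu}\le1. \tag{7}$$

Then for every $T\ge0$,

$$\mathbb E[\Delta^T]\le(1-\gamma\mu)^T\Big(\Delta^0+\frac{\gamma\,\mathbb E[G^0]}{2(A-\gamma\mu)}\Big).$$

The second convergence theorem of Richtárik et al. (2022) is a special case.

**Corollary 5.8.** Under the same assumptions, let

$$0<\gamma\le\min\Big\{\frac1{L_-+L_+\sqrt{2B/A}},\ \frac A{2\mu}\Big\}.$$

Then for every $T\ge0$,

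$$\mathbb E[\Delta^T]\le(1-\gamma\mu)^T\Big(\Delta^0+\frac\gamma A\,\mathbb E[G^0]\Big). \tag{8}$$

### 5.4 Commentary

**Extent of the simplification.** The earlier proof was already short, and the gain here lies in the structure of the argument. We use the same elementary facts: (2), (3), (4), Jensen's inequality and a telescoping sum. Written out over all rounds, the two proofs of Theorem 5.4 combine these facts with the same weights. What disappears is the coupled recursion for the objective and the error, along with the need to choose and verify a Lyapunov function for each theorem.

The estimates that remain have no slack.

**Proposition 5.9.** Fix $0<L_-\le L_+$, $0<A\le1$, $B\ge0$ and $c\ge0$. There is a deterministic instance with these constants, with $n=d=2$, $\Delta^0>0$ and $G^0=c^2$, such that:

1. If (5) holds with equality, the ratio of the two sides of (6) tends to $1$ as $T\to\infty$.
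2. If $\gamma>0$ violates (5), then (6) fails for all large $T$.

The compressor in this instance is adversarial. Particular compressors may allow larger stepsizes.

**A misprint in the original PŁ statement.** Theorem 5.8 in the arXiv version of Richtárik et al. (2022) asserts (8) for $\gamma\le1/M_2$, where

$$M_2=\max\big\{L_-+L_+\sqrt{2B/A},\ A/(2\mu)\big\}.$$

The second entry should be $2\mu/A$. Their proof and the stepsize in their Corollary 5.9 use the corrected condition, which is the one in Corollary 5.8 above.

The printed version is false. Take $n=d=1$, $f(x)=x^2/2$ and $\mathcal C_{h,y}(x)=x$, so that $A=L_-=L_+=\mu=M_2=1$ and $B=0$. With $\gamma=1$, $x^0=1$ and $g^0=0$, we get $\Delta^1=1/2$, while the right side of (8) is $0$.

## References

Berg Thomsen, D., Taylor, A., and Dieuleveut, A. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

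Berg Thomsen, D., Taylor, A., and Dieuleveut, A. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

Chen, T., Giannakis, G., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. In *NeurIPS*, 2018.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Lei, L., Ju, C., Chen, J., and Jordan, M. I. Non-convex finite-sum optimization via SCSG methods. In *NeurIPS*, 2017.

Li, Z. A short note of PAGE: Optimal convergence rates for nonconvex optimization. arXiv:2106.09663, 2021.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Lodhi, A. Variance reduction note 3: The convergence of PAGE. arXiv:2611.01523, 2026.

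Marumo, N. and Takeda, A. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. Stochastic recursive gradient algorithm for nonconvex optimization. arXiv:1705.07261, 2017.

Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

Richtárik, P., Sokolov, I., Fatkhullin, I., Gasanov, E., Li, Z., and Gorbunov, E. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. arXiv:2202.00998, 2022.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

# APPENDIX

## A Proofs of the Main Results

We may assume $\mathbb E[G^0]<\infty$, since otherwise the bounds are trivial. All expectations below are then finite. Indeed, each $\nabla f_i$ is Lipschitz, so (1), (3) and induction show that $x^t$ and $g_i^t$ are square integrable. By (4), $\Delta^t$ is integrable.

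### A.1 General nonconvex functions

*Proof of Theorem 5.4.* Put $v=\nabla f(x^\tau)$ and $g=g^\tau$, so that $x^{\tau+1}=x^\tau-\gamma g$.

Inequality (4) with $x=x^\tau$ and $z=-\gamma g$ bounds the inner product:

$$2\,\mathbb E\langle v,g\rangle\le\frac2\gamma\,\mathbb E[\Delta^\tau-\Delta^{\tau+1}]+\gamma L_-\,\mathbb E\|g\|^2. \tag{9}$$

Averaging (3) over the workers in round $\tau$ and using Assumption 5.3 gives $\mathbb E[G^{\tau+1}]\le(1-A)\mathbb E[G^\tau]+\gamma^2L_+^2B\,\mathbb E\|g\|^2$. With Jensen's inequality, this bounds the distance:

$$\mathbb E\|g-v\|^2\le\mathbb E[G^\tau]\le\frac1A\,\mathbb E[G^\tau-G^{\tau+1}]+\frac{\gamma^2L_+^2B}A\,\mathbb E\|g\|^2. \tag{10}$$

Add (9) and (10). The left sides sum to $\mathbb E\|v\|^2+\mathbb E\|g\|^2$. By (5), the coefficients of $\mathbb E\|g\|^2$ on the right sum to at most $1$. Since $\tau$ is uniform, $\mathbb E[u^\tau-u^{\tau+1}]=\mathbb E[u^0-u^T]/T$ for both $u=\Delta$ and $u=G$. Hence

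$$\mathbb E\|v\|^2\le\frac{2\,\mathbb E[\Delta^0-\Delta^T]}{\gamma T}+\frac{\mathbb E[G^0-G^T]}{AT}\le\frac{2\Delta^0}{\gamma T}+\frac{\mathbb E[G^0]}{AT}.\qquad\blacksquare$$

### A.2 PŁ functions

Inequalities (9) and (10) hold in each fixed round. They therefore hold for any distribution of $\tau$ on $\{0,\dots,T-1\}$, provided that $\tau$ is independent of the run.

*Proof of Theorem 5.7.* The case $T=0$ is trivial. For $T\ge1$, put $q=1-\gamma\mu>0$ and $a=A-\gamma\mu>0$. Let $\mathbb P(\tau=t)=q^{T-1-t}/W$, where $W$ normalizes the weights. Telescoping now gives

$$\mathbb E[u^\tau-u^{\tau+1}]=\gamma\mu\,\mathbb E[u^\tau]+\frac{\mathbb E[q^Tu^0-u^T]}W .$$

Insert this in (9) and use $2\mu\Delta^\tau\le\|v\|^2$. Insert it in the second inequality of (10), drop $-G^T$, and solve for $\mathbb E[G^\tau]$. The results are

$$\begin{aligned}
2\,\mathbb E\langle v,g\rangle&\le\mathbb E\|v\|^2+\frac{2\,\mathbb E[q^T\Delta^0-\Delta^T]}{\gamma W}+\gamma L_-\,\mathbb E\|g\|^2,\\
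\mathbb E\|g-v\|^2\le\mathbb E[G^\tau]&\le\frac{q^T\,\mathbb E[G^0]}{aW}+\frac{\gamma^2L_+^2B}a\,\mathbb E\|g\|^2 .
\end{aligned}$$

Add them. By (2) and (7), both $\mathbb E\|v\|^2$ and $\mathbb E\|g\|^2$ drop out. Multiplying by $\gamma W/2$ leaves $\mathbb E[\Delta^T]\le q^T\big(\Delta^0+\gamma\,\mathbb E[G^0]/(2a)\big)$. $\blacksquare$

*Proof of Corollary 5.8.* Here $A-\gamma\mu\ge A/2$. With $\rho=\gamma L_+\sqrt{2B/A}\le1$, the left side of (7) is at most $\gamma L_-+\rho^2\le\gamma L_-+\rho\le1$. Theorem 5.7 applies, and $2(A-\gamma\mu)\ge A$ gives (8). $\blacksquare$

## B An Instance with Equality

*Proof of Proposition 5.9.* Let $e=(1,0)$ and $s=\sqrt{L_+^2-L_-^2}$. Define

$$f_1(x)=\frac{L_-}2\|x\|^2+s\,x_1x_2,\qquad f_2(x)=\frac{L_-}2\|x\|^2-s\,x_1x_2,$$

$$\mathcal C_{h,y}(x)=x+\sqrt{(1-A)\|h-y\|^2+B\|x-y\|^2}\;e .$$

Then $f(x)=\frac{L_-}2\|x\|^2$, and we take $f^{\inf}=0$. Assumptions 5.2 and 5.3 and inequalities (3) and (4) all hold with equality. Start from $x^0=e$ and $g_i^0=\nabla f_i(x^0)+ce$.

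The maps $\nabla f_i$ are linear, and $\|\nabla f_1(z)\|=\|\nabla f_2(z)\|$ for $z\in\mathbb Re$. By induction, $x^t\in\mathbb Re$ and the two errors $g_i^t-\nabla f_i(x^t)$ are the same multiple of $e$. Thus $G^t=\|g^t-\nabla f(x^t)\|^2$, and (9) and (10) are equalities in every round. Writing $\sigma$ for the left side of (5), we obtain

$$S_T:=\sum_{t<T}\|\nabla f(x^t)\|^2=\frac{2(\Delta^0-\Delta^T)}\gamma+\frac{G^0-G^T}A+(\sigma-1)\sum_{t<T}\|g^t\|^2. \tag{11}$$

Inequality (6) says that $S_T\le R:=2\Delta^0/\gamma+G^0/A$. If the nondecreasing sequence $S_T$ is bounded, then $x^t\to0$. In that case $g^t=(x^t-x^{t+1})/\gamma\to0$, and so $\Delta^T\to0$ and $G^T\to0$.

If $\sigma=1$, then (11) gives $S_T\le R$, and therefore $S_T\to R$. This proves the first claim.

If $\sigma>1$, then either $S_T\to\infty$, or (11) gives $\lim S_T\ge R+(\sigma-1)\|g^0\|^2$. Since $g^0=(L_-+c)e\ne0$, in both cases $S_T>R$ for all large $T$. $\blacksquare$
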